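\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ph}{\widehat P_n}
\newcommand{\mh}{\widehat\mu_n}
\newcommand{\sh}{\widehat\sigma_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{On the width of confidence sets for bounded means:\\ the range enters in quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
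\maketitle

\begin{abstract}
The width of a Bernstein-type confidence interval (CI) for the mean of a $[0,1]$-valued variable is the sum of a variance term and a range term of order $\log(1/\alpha)/n$. Each term is necessary. We ask whether they have to be added, and show that it suffices to add their squares, with no loss in the leading constant.
\textbf{(i)} For a distribution with variance $\sigma^2$, the two inverse information projections at level $a$ are at most $\sqrt{8\sigma^2a+9a^2/4}$ apart, and $\sigma$ determines their distance to within a factor $3/2$. This gives a closed-form empirical Bernstein CI with no linear term, and a bound of the same form for the betting confidence sequence.
\textbf{(ii)} The same holds with the normal quantile $z$. A randomized leave-one-out CI, valid for every $n$, has on every sample a squared width of at most $4z^2\sh^2/n+(9z^4/16+O(z^2\log(ez)))/n^2$. The first term is the squared width of the Wald interval, so finite-sample validity costs only $O(n^{-3/2})$ in width.
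\textbf{(iii)} No valid method improves these constants. Moreover, no such bound holds for a CI that uses only the sample mean and variance, and the bound in (ii) holds for no deterministic permutation-invariant CI.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X_1,\dots,X_n$ be i.i.d.\ draws from an unknown distribution $P^*$ on $[0,1]$, with mean $\mu$ and variance $\sigma^2$. A level-$(1-\alpha)$ confidence interval (CI) is a set $C_n$, computed from the data and possibly from independent randomness, that contains $\mu$ with probability at least $1-\alpha$ under every such $P^*$. A confidence sequence (CS) gives this guarantee for all $n$ simultaneously. The width $|C_n|$ is the diameter of $C_n$.

The usual point of reference is the Bernstein CI. When $\sigma$ is known, its width is
\begin{equation}
\label{eq:bernstein}
\sqrt{8\sigma^2a}+\tfrac43\,a,\qquad a=\log(2/\alpha)/n .
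\end{equation}
Empirical Bernstein (EB) CIs \cite{MP,WSR} keep this form without knowing $\sigma$. The first term reflects the central limit theorem. The second, which we call the range term, reflects the fact that a mass of order $a$ at $0$ or $1$ may go unobserved.

Shekhar and Ramdas \cite{SR} introduced two ways of looking past the first term. One is the \emph{second-order limiting width}, the coefficient of $1/n$ in the width. They found it to be $\frac43\log(2/\alpha)$ for \eqref{eq:bernstein} and, up to centered fluctuations, for the EB CI of \cite{WSR}. The other is the \emph{inverse information projection}, the largest or smallest mean of a distribution within a given KL divergence of $P^*$. They showed that it bounds the width of every CI from below and, at a somewhat larger divergence, the width of the betting CI and CS from above. They did not determine how large it is for a general distribution.

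The first-order theory has since been completed. With $z=\Phi^{-1}(1-\alpha/2)$, the Wald width $2z\sigma/\sqrt n$ is attained asymptotically by several valid CIs \cite{RW,AM,MTR,LOOT}. When $\alpha$ is exponentially small, the distance between the two inverse projections is the exact limiting width \cite{DBJ,Triple}. Gaffke's CI, whose validity was proved by Vlassis and Thomas, is first-order optimal in both regimes and between them \cite{Triple}. These results do not remove the additive term. On binary data, for instance, Gaffke's CI is the Clopper--Pearson interval, which is longer than the Wald interval by about $1/n$ \cite{Thulin}.

This paper asks a question that links the two notions of \cite{SR}. \emph{Must a two-sided CI pay the sum of the variance term and the range term?} There is a reason to doubt it. In asymptotic expansions, skewness moves both endpoints of an interval in the same direction and drops out of the width \cite{Hall}. We turn this cancellation into inequalities that hold for every sample size and every sample, with sharp constants.

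\paragraph{Overview of results.}
Let $w(P,a)$ be the distance between the two inverse information projections of $P$ at level $a$. Our first result (Theorem~\ref{thm:main}) gives, for every $P$ on $[0,1]$ with variance $\sigma^2$,
\begin{equation}
\label{eq:quad}
w(P,a)\le\sqrt{8\sigma^2a+\tfrac94a^2},
\end{equation}
together with a lower bound in terms of $\sigma$ alone. The right side is $\sqrt{8\sigma^2a}+O(a^{3/2})$ for fixed $\sigma>0$, so it has no term linear in $a$. We deduce a closed-form CI, based on three sample moments, whose width obeys \eqref{eq:quad} with $a=\log(2/\alpha)/n$ and the sample variance $\sh^2$. We also obtain a bound of this form on the effective width of the betting CS.

Our second result (Theorem~\ref{thm:wald}) replaces $\log(2/\alpha)$ by the optimal $z^2/2$. For a randomized version of the leave-one-out CI of Zhu and Duchi \cite{ZD}, we show that on every sample
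\begin{equation}
\label{eq:wald}
|C_n|^2\le\frac{4z^2\sh^2}{n}+\frac{\frac9{16}z^4+Kz^2\log(ez)}{n^2},
\end{equation}
where $K$ is an absolute constant. We know of no earlier finite-sample bound of the form \eqref{eq:quad} or \eqref{eq:wald}. The shape is familiar from Wilson's binomial interval \cite{Wilson}, but that interval does not guarantee coverage.

Finally, Proposition~\ref{prop:lower} shows that the constants $(8,\frac94)$ and $(4,\frac9{16})$ are optimal among all valid methods. It also shows that a CI needs more than two sample moments to satisfy either bound, and that no deterministic permutation-invariant CI, Gaffke's included, satisfies \eqref{eq:wald}.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} collects the earlier results that we use. Section~\ref{sec:proj} bounds $w(P,a)$, and Section~\ref{sec:betting} applies the bound to betting CIs and CSs. Section~\ref{sec:wald} treats the normal quantile, and Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:discussion} discusses an extension and some open questions. Complete proofs are in the appendix.

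\section{Preliminaries}
\label{sec:prelim}

We write $\Ph$ for the empirical distribution, and $\mh$ and $\sh^2$ for its mean and variance (with divisor $n$). For a distribution with mean $\mu$ and variance $\sigma^2$, we set
\[
\kappa=\E(X-\mu)^3/\sigma^2\in[-\mu,1-\mu],
\]
with $\kappa=0$ if $\sigma=0$. The geometric mean of a positive variable $Y$ is $\GM(Y)=\exp\E\log Y$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $x_\pm=\max\{\pm x,0\}$.

\subsection{Inverse information projections}

\begin{definition}
For a distribution $P$ on $[0,1]$ and $a>0$, let
\[
I(P,a)=[L(P,a),U(P,a)]=\{\mu_Q:\ Q\text{ is a distribution on }[0,1],\ \KL(P,Q)\le a\},
\]
where $\mu_Q$ is the mean of $Q$. Let $w(P,a)=U(P,a)-L(P,a)$.
\end{definition}

This set is a compact interval because $\KL(P,\cdot)$ is convex and weakly lower semicontinuous. Its endpoints are the inverse information projections of \cite{SR}. They invert the functions $\KL^+_{\inf}(P,m)=\inf_{\mu_Q\ge m}\KL(P,Q)$ and $\KL^-_{\inf}(P,m)=\inf_{\mu_Q\le m}\KL(P,Q)$.

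\begin{fact}[Honda and Takemura \cite{HT}]
\label{fact:dual}
For $m\in(0,1)$, $\KL^+_{\inf}(P,m)$ and $\KL^-_{\inf}(P,m)$ are the suprema of $\E_P\log(1+\lambda(X-m))$ over $\lambda\in[-\frac1{1-m},0]$ and over $\lambda\in[0,\frac1m]$, respectively.
\end{fact}

\subsection{CIs and CSs obtained by betting}

A gambler who bets the constant fraction $\lambda$ against the candidate mean $m$ ends with wealth
\begin{equation}
\label{eq:wealth}
f(\lambda)=\prod_{i=1}^n(1+\lambda c_i),\qquad c_i=X_i-m .
\end{equation}
The betting CS analyzed in \cite{SR} averages $f$ uniformly over $[-\frac1{1-m},\frac1m]$, and keeps those $m\in(0,1)$ for which the average is below $1/\alpha$; see also \cite{WSR,OJ}. The average is at least $\max f/(n+1)$ \cite{CO}. By Fact~\ref{fact:dual}, this CS therefore satisfies
\begin{equation}
\label{eq:cs}
C_n^{(\mathrm{bet})}\subset I\big(\Ph,\ \log((n+1)/\alpha)/n\big).
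\end{equation}
For a fixed sample size, the factor $n+1$ is not needed.

\begin{fact}[Ming et al.\ \cite{Demi}; Zhu and Duchi \cite{ZD}]
\label{fact:free}
$I(\Ph,\log(2/\alpha)/n)$ is a level-$(1-\alpha)$ CI.
\end{fact}

\subsection{The leave-one-out test}
\label{sec:loo}

Fix $\beta\in(0,1)$ and $m\in(0,1]$. Let $f_i$ be the product \eqref{eq:wealth} without its $i$th factor, and define
\[
J_i^-=\int_{-1/\max_jc_j}^0f_i(\lambda)\,d\lambda,\qquad
J_i^+=\int_0^{1/m}f_i(\lambda)\,d\lambda,\qquad
D(m)=\beta+\sum_{i=1}^nc_i\min\{(1-\beta)J_i^-,\ \beta J_i^+\},
\]
with $J_i^-=\infty$ if $\max_jc_j\le0$. The level-$\beta$ test of Zhu and Duchi rejects $m$ as too small when $(1-\beta)J_i^-\le\beta J_i^+$ for all $i$. Their proof of its validity gives the following.

\begin{fact}[{\cite[Lemma 2.1, (17a) and (17b)]{ZD}}, applied to $X_i/m$]
\label{fact:zd}
$D(m)\ge0$ on every sample. If the observations are i.i.d.\ with mean $\mu>0$, then $\E D(\mu)\le\beta$.
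\end{fact}

\section{Width of the inverse information projection}
\label{sec:proj}

We bound $w(P,a)$ by enclosing $I(P,a)$ in an explicit interval.

\begin{definition}[Three-moment interval]
\label{def:closed}
Given $P$ and $a>0$, let $\eps=1-e^{-a}$ and $\bar v=(1-\eps)\sigma^2$, and set
\[
k=\sqrt{\frac{\bar v}{2\eps}+\frac9{64}},\qquad h=k+\frac9{64k},\qquad t_\pm=\frac38(1-2\mu)\pm h .
\]
Define $\bar I(P,a)=[b(t_-),b(t_+)]$, where
\begin{align*}
b(t)&=\mu+\eps t+\bar v\,\big[(\mu+\kappa)\,\chi(t,1-\mu)+(1-\mu-\kappa)\,\chi(t,-\mu)\big],\\
\chi(t,y)&=\int_0^1\frac{s\,ds}{t-sy}=\frac{-t\log(1-y/t)-y}{y^2},\qquad \chi(t,0)=\frac1{2t}.
\end{align*}
\end{definition}

\begin{theorem}
\label{thm:main}
For every distribution $P$ on $[0,1]$ and every $a>0$, we have $I(P,a)\subset\bar I(P,a)$ and
\[
\max\{8\bar v\eps,\ 4\bar v\eps+\eps^2\}\ \le\ w(P,a)^2\ \le\ |\bar I(P,a)|^2\ \le\ 8\bar v\eps+\tfrac94\eps^2 .
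\]
In particular, \eqref{eq:quad} holds, and
\begin{equation}
\label{eq:ratio}
\frac23\ \le\ \frac{w(P,a)}{\sqrt{8\bar v\eps+\frac94\eps^2}}\ \le\ 1 .
\end{equation}
\end{theorem}

\begin{remark}
By \eqref{eq:ratio}, two distributions with the same variance have widths within a factor $3/2$ of each other, at every level $a$. Thus the finer features of $P$ mostly decide where $I(P,a)$ lies, and have a limited effect on its length. No such statement holds for one side: $U(P,a)-\mu$ is $\eps$ for the point mass at $0$ and is $0$ for the point mass at $1$. The left constant in \eqref{eq:ratio} is attained by point masses, and the right one is approached as $a\to0$ whenever $\sigma>0$.
\end{remark}

\noindent\emph{Proof outline of Theorem~\ref{thm:main}.}
Each endpoint is bounded by the outcome of one constant bet, and we choose the two bets jointly. The sum of the two resulting penalties is a power series in the even moments of one explicit random variable, because the odd moments cancel. For our choice of bets, these even moments are at most the Catalan numbers, and summing the Catalan series produces the square root in \eqref{eq:quad}. The lower bound follows from a Pinsker-type inequality for geometric means. Appendix~\ref{app:main} has the details. \hfill\qedsymbol

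\section{Non-asymptotic width of betting CIs and CSs}
\label{sec:betting}

Theorem~\ref{thm:main} applies to $\Ph$. Together with Fact~\ref{fact:free} and \eqref{eq:cs}, it immediately gives the following.

\begin{corollary}
\label{cor:eb}
The closed-form interval $C_n=\bar I(\Ph,\log(2/\alpha)/n)$ is a level-$(1-\alpha)$ CI, and on every sample
\[
|C_n|\le\sqrt{\frac{8\sh^2\log(2/\alpha)}n+\Big(\frac{3\log(2/\alpha)}{2n}\Big)^2}.
\]
The betting CS satisfies the same bound for all $n$, with $\log((n+1)/\alpha)$ in place of $\log(2/\alpha)$.
\end{corollary}

\begin{remark}
Since $\E\sh^2\le\sigma^2$, Jensen's inequality gives $\E|C_n|\le\sqrt{8\sigma^2\log(2/\alpha)/n}+O(n^{-3/2})$ when $\sigma>0$. The second-order constant $\frac43\log(2/\alpha)$ has disappeared. For $n=1000$, $\alpha=0.05$ and standard deviation $0.1$, the bound in Corollary~\ref{cor:eb} is $0.0180$. The known-variance width \eqref{eq:bernstein} is $0.0221$, and the EB CI of \cite{MP} has width $0.039$.
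\end{remark}

CSs are compared in \cite{SR} through the \emph{effective width} $w_e(n)=\inf\{w>0:\E T_w\le n\}$, where $T_w$ is the first time at which the CS has width at most $w$.

\begin{proposition}
\label{prop:eff}
For every $P^*$ on $[0,1]$ and $n\ge2$, the betting CS satisfies
\[
w_e(n)\le\frac n{n-1}\sqrt{8\sigma^2a+\tfrac94a^2},\qquad a=\frac{\log(n/\alpha)}n .
\]
\end{proposition}

The proof is in Appendix~\ref{app:eff}. The corresponding bound in \cite[Section 5.2]{SR} assumes that the support of $P^*$ avoids $0$ and $1$, and involves a constant depending on that support. For fixed $\alpha$ and $\sigma>0$, it is asymptotically twice as large.

\section{A valid CI with the Wald width}
\label{sec:wald}

Corollary~\ref{cor:eb} has $2\log(2/\alpha)$ where the Wald interval has $z^2$. To close this gap, we use the statistic $D$ of Section~\ref{sec:loo} as a rejection probability.

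\begin{definition}[Randomized leave-one-out CI]
\label{def:loo}
Let $\beta=\alpha/2$, and let $V$ be uniform on $(0,1)$ and independent of the data. Set $L_n=\inf\{m\in(0,1]:D(m)<V\}$, with $\inf\emptyset=1$. Let $1-U_n$ be the same quantity computed from $1-X_1,\dots,1-X_n$ and $1-V$. The CI is $C_n=[L_n,U_n]$. If $L_n>U_n$, it is empty and has width $0$.
\end{definition}

The randomization follows Stevens' binomial interval \cite{Stevens}. Randomized leave-one-out CIs for bounded means are proposed in \cite{LOOT}, where their first-order width is obtained. Our contribution is the following bound, not the construction.

\begin{theorem}
\label{thm:wald}
The interval $C_n$ of Definition~\ref{def:loo} is a level-$(1-\alpha)$ CI. There is an absolute constant $K$ such that the following hold for all $n\ge1$, all $\alpha\le0.3$, all samples in $[0,1]^n$ and all values of $V$.
\begin{enumerate}
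\item[(a)] The width of $C_n$ satisfies \eqref{eq:wald}.
\item[(b)] If $n\sh^2\ge Kz^2$, there is a number $\tau$ with $|\tau|\le5/3$ such that
\[
C_n\ \subset\ I\Big(\Ph,\frac{z^2}{2n}\Big)+\frac\tau n+\Big[-\frac{Kz}{\sh n^{3/2}},\ \frac{Kz}{\sh n^{3/2}}\Big].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\alpha$ and $\sigma>0$, part (a) gives $\E|C_n|\le2z\sigma/\sqrt n+O(n^{-3/2})$. The constant $K$ enters only the analysis and is not needed to compute $C_n$. In the setting of part (b), $I(\Ph,z^2/2n)$ is Owen's empirical likelihood interval with its usual $\chi^2$ calibration \cite{Owen}. So, up to $O(n^{-3/2})$, that interval is already long enough for finite-sample validity. It only needs to be translated.
\end{remark}

\noindent\emph{Proof outline of Theorem~\ref{thm:wald}.}
If $n\sh^2=O(z^2)$, log-concavity of the wealth places $C_n$ inside a three-moment interval, and Theorem~\ref{thm:main} applies. Otherwise, Laplace's method shows that $D(m)$ drops from $1$ within a window of length $O(1/n)$ around the empirical likelihood endpoint. The profile of this drop is controlled by the distribution function $G$ of the zero-bias transform of $\Ph$. The lower endpoint is therefore shifted by $\tau/n$, where
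\begin{equation}
\label{eq:tau}
\tau=\mh+\tfrac23\kappa(\Ph)-G^{-1}(V).
\end{equation}
Because the upper endpoint uses $1-V$, it receives the same shift. See Appendix~\ref{app:wald}. \hfill\qedsymbol

\section{Lower bounds for any method}
\label{sec:lower}

Say that a method satisfies a \emph{quadrature bound with constants $(c_1,c_2)$} if there is a function $\Lambda(\alpha)\sim\log(1/\alpha)$, as $\alpha\to0$, with the following property. For all $n$ and all sufficiently small $\alpha$, the method gives a level-$(1-\alpha)$ CI such that, on every sample,
\[
|C_n|^2\le c_1\,\sh^2\,\frac{\Lambda(\alpha)}n+c_2\,\frac{\Lambda(\alpha)^2}{n^2}.
\]
Corollary~\ref{cor:eb} is such a bound with constants $(8,\frac94)$. So is \eqref{eq:wald}, with $\Lambda=z^2/2+K\log(ez)$.

\begin{proposition}
\label{prop:lower}
In parts (a) and (b), the method may be randomized.
\begin{enumerate}
\item[(a)] Every quadrature bound has $c_1\ge8$. If $c_1=8$, then $c_2\ge9/4$.
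\item[(b)] A method that depends on the data only through $(\mh,\sh^2)$ satisfies no quadrature bound with $c_1=8$.
\item[(c)] Fix $\alpha\in(0,1)$ and $K<\infty$. No deterministic, permutation-invariant, level-$(1-\alpha)$ method satisfies $|C_n|^2\le4z^2\sh^2/n+K/n^2$ for all $n$ and all samples.
\end{enumerate}
\end{proposition}

\begin{remark}
The distributions that force $c_2\ge9/4$ have three atoms and small variance. A rare atom at $1$ supplies $9/16$ of the variance, and two atoms near $0$ supply the rest.
\end{remark}

\noindent\emph{Proof outline of Proposition~\ref{prop:lower}.}
When $\alpha\approx e^{-na}$, a valid CI must reach both ends of $I(\Ph,a)$, as in \cite{DBJ,Triple}. Part (a) follows by expanding these ends in powers of $\sqrt a$. For part (b), a skewed sample with mean $1/2$ has the same two moments as its mirror image, so the CI must cover the long side of both. Part (c) counts the integers in binomial acceptance regions. The proofs are in Appendix~\ref{app:lower}. \hfill\qedsymbol

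\section{Discussion, extensions, and open questions}
\label{sec:discussion}

\paragraph{Multivariate observations.}
Let $P$ have covariance matrix $\Sigma$ and be supported on a set $\mathcal X\subset\mathbb R^d$ of diameter $R$. Projecting onto a unit vector maps $\mathcal X$ into an interval of length $R$ and does not increase KL divergence. By \eqref{eq:quad}, the means of the distributions $Q$ on $\mathcal X$ with $\KL(P,Q)\le a$ therefore form a set of diameter at most $(8\|\Sigma\|_{\mathrm{op}}\,a+\frac94R^2a^2)^{1/2}$, in every dimension.

\paragraph{Removing the randomization.}
The proof of Theorem~\ref{thm:wald} also covers the CI obtained by inverting the deterministic test of \cite{ZD}. Its width is at most the square root of the right side of \eqref{eq:wald}, plus $(\max_iX_i-\min_iX_i)/n$; see the end of Appendix~\ref{app:wald}. By Proposition~\ref{prop:lower}(c), this extra term cannot be dropped.

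\paragraph{Open questions.}
We have not computed $K$, and we do not know whether the factor $\log(ez)$ in \eqref{eq:wald} is needed. The optimality in Proposition~\ref{prop:lower}(a) concerns bounds that hold uniformly in $\alpha$. The best coefficient of $n^{-2}$ at a single fixed $\alpha$ remains open, as does an analog for sampling without replacement.

\section{Conclusion}

A two-sided CI for a bounded mean need not pay the sum of a variance term and a range term. The two can be combined in quadrature, for the inverse information projection, for the betting CS, and for a valid CI whose variance term is exactly the Wald width. The constants in the quadrature bound are optimal, and attaining them requires more than the sample mean and variance.

\begin{thebibliography}{99}
\small
\bibitem{AM} M. Austern and L. Mackey. Efficient concentration with Gaussian approximation. arXiv:2208.09922, 2022.
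\bibitem{CO} T. M. Cover and E. Ordentlich. Universal portfolios with side information. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{Crow} E. L. Crow. Confidence intervals for a proportion. \emph{Biometrika}, 43, 1956.
\bibitem{DBJ} V. Deep, A. Bassamboo and S. Juneja. Asymptotic optimality theory of confidence intervals of the mean. Preprint, 2025.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{GR} L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.}, 7, 1997.
\bibitem{Hall} P. Hall. \emph{The Bootstrap and Edgeworth Expansion}. Springer, 1992.
\bibitem{HT} J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.
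\bibitem{Kemp} J. H. B. Kemperman. On the optimum rate of transmitting information. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem{LOOT} \emph{Leave-one-out testing by betting}. Preprint, arXiv:2612.40567.
\bibitem{MTR} D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.
\bibitem{MP} A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem{Demi} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
\bibitem{Triple} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
\bibitem{OJ} F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Trans. Inform. Theory}, 70, 2024.
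\bibitem{Owen} A. B. Owen. Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika}, 75, 1988.
\bibitem{RW} J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.}, 28, 2000.
\bibitem{SR} S. Shekhar and A. Ramdas. On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547, 2023.
\bibitem{Stevens} W. L. Stevens. Fiducial limits of the parameter of a discontinuous distribution. \emph{Biometrika}, 37, 1950.
\bibitem{Thulin} M. Thulin. The cost of using exact confidence intervals for a binomial proportion. \emph{Electron. J. Stat.}, 8, 2014.
\bibitem{VMK} B. P. G. Van Parys, P. Mohajerin Esfahani and D. Kuhn. From data to decisions: distributionally robust optimization is optimal. \emph{Management Science}, 67, 2021.
\bibitem{WSR} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 86, 2024.
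\bibitem{Wilson} E. B. Wilson. Probable inference, the law of succession, and statistical inference. \emph{J. Amer. Statist. Assoc.}, 22, 1927.
\bibitem{ZD} Y. Zhu and J. C. Duchi. Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.
\end{thebibliography}

\appendix

\section{Additional background}

We use three classical results.

\begin{fact}[Kemperman \cite{Kemp}]
\label{fact:kemp}
For $x,y>0$, we have $x\log(x/y)-x+y\ge3(x-y)^2/(2x+4y)$.
\end{fact}

\begin{fact}[Method of types {\cite[Section 11.1]{CT}}]
\label{fact:types}
Let $x\in[0,1]^n$ take at most three distinct values and have empirical distribution $P$. An i.i.d.\ sample of size $n$ from $Q$ is a permutation of $x$ with probability at least $(n+1)^{-3}e^{-n\KL(P,Q)}$.
\end{fact}

\begin{fact}[Berry--Esseen bound and lattice Edgeworth expansion {\cite[Sections XVI.4--5]{Feller}}]
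\label{fact:edge}
Let $S\sim\mathrm{Bin}(n,p)$ and $s^2=np(1-p)>0$. For an integer $j$, put $x=(j+\frac12-np)/s$. Then $|\Pb(S\le j)-\Phi(x)|\le1/s$. For fixed $p$ and $n\to\infty$, uniformly in $j$,
\[
\Pb(S\le j)=\Phi(x)+\frac{1-2p}{6s}(1-x^2)\phi(x)+o(1/s).
\]
\end{fact}

\section{Proof of the bounds on $w(P,a)$ (Theorem~\ref{thm:main})}
\label{app:main}

Let $X\sim P$ and $\xi=X-\mu$.

\paragraph{Step 1: Dual form of the endpoints.}
We have
\begin{equation}
\label{eq:gm}
U(P,a)=\inf_{B>1}\{B-e^{-a}\GM(B-X)\},\qquad L(P,a)=\sup_{A<0}\{A+e^{-a}\GM(X-A)\}.
\end{equation}
This form of the duality also appears in \cite{VMK}. To derive it, substitute $\lambda=-1/(B-m)$ in Fact~\ref{fact:dual}. By concavity, the supremum there may be taken over the open interval of $\lambda$. Hence, for $m\in(0,1)$, we have $m\le U(P,a)$ if and only if $\E\log\frac{B-X}{B-m}\le a$ for all $B>1$. This says that $m$ is at most the infimum in \eqref{eq:gm}. Both $U(P,a)$ and that infimum lie in $[0,1]$, so they are equal. The second formula follows by reflection.

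For $t$ with $\mu+t\notin[0,1]$, put
\[
b_0(t)=\mu+t-te^{-a}\,\GM(1-\xi/t).
\]
This is the first expression in braces in \eqref{eq:gm} when $B=\mu+t>1$, and the second when $A=\mu+t<0$.

\paragraph{Step 2: The inclusion.}
Let $\Psi=-\E\log(1-\xi/t)$. Since $\E\xi=0$, we have $\Psi=\E[\xi^2\chi(t,\xi)/t]$. For either sign of $t$, the function
\[
y\mapsto\frac{\chi(t,y)}t=\frac1{t^2}\int_0^1\frac{s\,ds}{1-sy/t}
\]
is convex on $[-\mu,1-\mu]$, so it lies below its chord. Using $\E\xi^2=\sigma^2$ and $\E\xi^3=\kappa\sigma^2$, we get
\[
\Psi\le\frac{\sigma^2}t\big[(\mu+\kappa)\chi(t,1-\mu)+(1-\mu-\kappa)\chi(t,-\mu)\big].
\]
Therefore
\[
\frac{b_0(t)-\mu}t=1-(1-\eps)e^{-\Psi}\le\eps+(1-\eps)\Psi\le\frac{b(t)-\mu}t .
\]
As $h\ge3/4$, we have $\mu+t_+\ge9/8$ and $\mu+t_-\le-1/8$. So both $t_\pm$ are admissible, and
\begin{equation}
\label{eq:chain}
b(t_-)\le b_0(t_-)\le L(P,a)\le U(P,a)\le b_0(t_+)\le b(t_+).
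\end{equation}

\paragraph{Step 3: The upper bound.}

\begin{lemma}
\label{lem:catalan}
For $y\in\{-\mu,1-\mu\}$, we have $\chi(t_+,y)-\chi(t_-,y)\le1/k$.
\end{lemma}

\begin{proof}
Let $S$ have density $2s$ on $[0,1]$. Put $Y=\frac83Sy-(1-2\mu)$ and $\rho=8k/3\ge1$, so that $h=\frac38(\rho+1/\rho)$. With $T=\frac83S-1$,
\[
Y=(1-\mu)T+\mu\quad\text{if }y=1-\mu,\qquad -Y=\mu T+(1-\mu)\quad\text{if }y=-\mu .
\]
In both cases $|Y|\le5/3<\rho+1/\rho$. Hence
\begin{equation}
\label{eq:series}
\chi(t_+,y)-\chi(t_-,y)=\E\frac h{h^2-(3Y/8)^2}=\frac83\sum_{j\ge0}\frac{\E Y^{2j}}{(\rho+1/\rho)^{2j+1}} .
\end{equation}

Let $\mathrm{Cat}_j=1,1,2,5,14,\dots$ be the Catalan numbers. From $\E S^i=2/(i+2)$ we get $\E T^2=1$ and $\E T^4=2111/1215<9/5$. Since $T^2\le25/9$, it follows that $\E T^6\le5$. For $j\ge3$,
\[
\frac{\mathrm{Cat}_{j+1}}{\mathrm{Cat}_j}=\frac{4j+2}{j+2}\ge\frac{14}5>\frac{25}9 .
\]
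Thus $\E T^{2j}\le\mathrm{Cat}_j$ for all $j$. Up to sign, $Y$ is a convex combination of $T$ and $1$, so $\E Y^{2j}\le\mathrm{Cat}_j$ as well. Finally, $\sum_j\mathrm{Cat}_j\,x^{-2j-1}=(x-\sqrt{x^2-4})/2$ for $x\ge2$, and this equals $1/\rho$ at $x=\rho+1/\rho$. So \eqref{eq:series} is at most $8/(3\rho)=1/k$.
\end{proof}

The weights $\mu+\kappa$ and $1-\mu-\kappa$ are nonnegative and sum to one. By the lemma and the identity $\bar v=2\eps(k^2-9/64)$,
\[
b(t_+)-b(t_-)\le2\eps h+\frac{\bar v}k=4\eps k=\sqrt{8\bar v\eps+\tfrac94\eps^2}.
\]
Inequality \eqref{eq:quad} follows because $\eps\le a$ and $\bar v\le\sigma^2$.

\paragraph{Step 4: The lower bound.}

\begin{lemma}
If $Y$ takes values in a compact subset of $(0,1)$, then $\GM(Y)+\GM(1-Y)\le1-2\Var(Y)$.
\end{lemma}

\begin{proof}
Let $g_1=\GM(Y)$ and $g_2=\GM(1-Y)$, so that $g_1+g_2\le1$. Apply Fact~\ref{fact:kemp} to $(g_1,Y)$ and to $(g_2,1-Y)$, add, and take expectations. The logarithmic terms have mean zero, which leaves
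\[
1-g_1-g_2\ge3\,\E\Big[\frac{(Y-g_1)^2}{2g_1+4Y}+\frac{(1-Y-g_2)^2}{2g_2+4(1-Y)}\Big].
\]
The denominators sum to at most $6$. By the Cauchy--Schwarz inequality, the right side is at least $\frac12\E(2Y-1-g_1+g_2)^2\ge2\Var(Y)$.
\end{proof}

For $A<0$ and $B>1$, apply the lemma to $Y=(X-A)/R$ with $R=B-A$. By \eqref{eq:gm},
\[
w(P,a)\ge\inf_{R>1}\big\{R-(1-\eps)R(1-2\sigma^2/R^2)\big\}=\inf_{R>1}\{R\eps+2\bar v/R\}.
\]
The square of $R\eps+2\bar v/R$ is at least $8\bar v\eps$, and also at least $\eps^2+4\bar v\eps$. The latter bound implies the left inequality in \eqref{eq:ratio}. \hfill\qedsymbol

\section{Proof of the effective width bound (Proposition~\ref{prop:eff})}
\label{app:eff}

It suffices to show that every $w$ with $\E T_w>n$ is at most the stated bound. Fix such a $w$. Choose a random variable $R$, independent of the data and supported on two consecutive positive integers, such that $T=\min\{T_w,R\}$ has mean exactly $n$. Put $\Lambda=\log(T/\alpha)$ and $S=\sum_{i\le T}(X_i-\mu)^2$.

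If $T\ge2$, the width at time $T-1$ exceeds $w$, and $(T-1)\widehat\sigma_{T-1}^2\le S$. Corollary~\ref{cor:eb} then gives
\[
w\,(T-1)\le\sqrt{\Lambda\,(8S+\tfrac94\Lambda)},
\]
and this is trivial if $T=1$. Wald's identity gives $\E S=n\sigma^2$, and Jensen's inequality gives $\E\Lambda\le\log(n/\alpha)=na$. Taking expectations and applying the Cauchy--Schwarz inequality, we obtain $w(n-1)\le\sqrt{na\,(8n\sigma^2+\frac94na)}$. \hfill\qedsymbol

\section{Proof of the bound with the normal quantile (Theorem~\ref{thm:wald})}
\label{app:wald}

\paragraph{Coverage.}
The function $D$ is continuous on each side of $\max_iX_i$, so $L_n$ is measurable. If $\mu>0$, then $L_n>\mu$ implies $V\le D(\mu)$, which has probability at most $\beta$ by Fact~\ref{fact:zd}. If $\mu=0$, all observations are zero, $D\equiv0$ and $L_n=0$. The upper endpoint is symmetric, so the coverage is at least $1-2\beta$.

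\paragraph{Notation.}
The rest of the proof is deterministic. Fix a sample $x_1,\dots,x_n$ with mean $\bar x$, variance $v$ and extremes $x_{\min},x_{\max}$, and let $\kappa=\kappa(\Ph)$. Put
\[
N=nv,\qquad \eta=z/\sqrt N\in(0,\infty].
\]
Since $\alpha\le0.3$, we have $z\ge1$ and hence $N^{-1/2}\le\eta$. The constants in $O(\cdot)$ and $\asymp$ are absolute, as is the constant $c>0$, which may change from line to line. We fix an absolute $\eta_0>0$ small enough for Steps 2--5.

Let $0<m<x_{\max}$, and set $\Delta_i=(1-\beta)J_i^--\beta J_i^+$. Since $\sum_ic_if_i=f'$, we have $\sum_ic_iJ_i^-=1$ and $\sum_ic_iJ_i^+=f(1/m)-1\ge-1$. The minimum in the definition of $D$ equals both $(1-\beta)J_i^--(\Delta_i)_+$ and $\beta J_i^+-(\Delta_i)_-$. Therefore
\begin{equation}
\label{eq:D}
1-D(m)=\sum_ic_i(\Delta_i)_+,\qquad D(m)\ge-\sum_ic_i(\Delta_i)_- .
\end{equation}
In particular, $D(m)=1$ if all $\Delta_i\le0$. The substitution $\lambda=1/(m-t)$ gives
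\[
J_i^-=\int_{x_{\max}}^\infty\frac{\prod_{j\ne i}(t-x_j)}{(t-m)^{n+1}}\,dt,\qquad
J_i^+=\int_{-\infty}^0\frac{\prod_{j\ne i}(x_j-t)}{(m-t)^{n+1}}\,dt ,
\]
so each $\Delta_i$ is increasing in $m$.

\paragraph{Step 1: The case $\eta>\eta_0$.}
Suppose that $f_i(\lambda)\ge1/\beta$ for some $\lambda\in(0,1/m)$, and put $s=\lambda^{-1}\log f_i(\lambda)>0$. The function $f_i$ is log-concave on the range of integration, and $f_i(0)=1$. Hence $f_i(u)\le e^{su}$ for $u\le0$ in that range, and $f_i(u)\ge e^{su}$ on $[0,\lambda]$. It follows that $J_i^-\le1/s$ and $J_i^+\ge(1/\beta-1)/s$, so $\Delta_i\le0$.

Now apply Appendix~\ref{app:main} to $\Ph$ with $a=\log(9/\beta)/n$, and let $A=\bar x+t_-\le-1/8$. Suppose that $0<m\le b_0(t_-)$, and take $\lambda=1/(m-A)$. The factors of $f(\lambda)$ are $(x_i-A)/(m-A)\le9$. By the definition of $b_0$, their product is at least $e^{na}=9/\beta$. Thus $m<x_{\max}$, every $f_i(\lambda)$ is at least $1/\beta$, and $D(m)=1$. By reflection and \eqref{eq:chain}, we conclude that $C_n\subset\bar I(\Ph,a)$.

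Since $\beta\ge\phi(z)/(2z)$, we have $na\le z^2/2+\log z+4$. If $\eta>\eta_0$, then $N<z^2/\eta_0^2$, and Theorem~\ref{thm:main} yields
\[
n^2|C_n|^2\le8N(na)+\tfrac94(na)^2\le4Nz^2+\tfrac9{16}z^4+O(z^2\log(ez)).
\]
This is \eqref{eq:wald}. From now on we assume that $\eta\le\eta_0$.

\paragraph{Step 2: The empirical likelihood endpoint.}
Consider $m$ with $\delta:=\bar x-m\in[\eta v/2,\,2\eta v]$. Such $m$ are positive, because $v\le\bar x$. We have $|c_i|\le1$ and
\[
\sum_ic_i=N\delta/v,\qquad\sum_ic_i^2=N(1+O(\eta^2)),\qquad\sum_ic_i^3=N(\kappa+O(\eta)).
\]
Let $\ell=\log f$. For $|\lambda|\le1/2$, differentiating term by term gives $-\ell''\asymp N$ and
\begin{equation}
\label{eq:derivs}
-\ell''(\lambda)=N\big(1+O(\eta+|\lambda|)\big),\qquad\ell'''(\lambda)=2N\big(\kappa+O(\eta+|\lambda|)\big),\qquad\ell''''(\lambda)=O(N).
\end{equation}
So the concave function $\ell$ is maximized at a point $\hat\lambda=(\delta/v)(1+O(\eta))$, and
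\[
r(m):=\sqrt{2\ell(\hat\lambda)}=\hat\lambda\sqrt N\,(1+O(\eta)).
\]
By Fact~\ref{fact:dual}, $r^2=2n\KL^-_{\inf}(\Ph,m)$. The equation $\ell'(\hat\lambda)=0$ gives $\sum_i(1+\hat\lambda c_i)^{-1}=n$. By the envelope theorem, $rr'=-n\hat\lambda$, that is, $r'=-nN^{-1/2}(1+O(\eta))$.

It follows that $L_0:=L(\Ph,z^2/2n)$, the solution of $r=z$, satisfies $\bar x-L_0=\eta v(1+O(\eta))$. Since $1/n=v/N\le\eta^2v$, the window
\[
\mathcal M=[L_0-3/n,\ L_0+3/n]
\]
lies in the range of $m$ under consideration. For $m\in\mathcal M$,
\begin{equation}
\label{eq:r}
\sqrt N\,(z-r)=n(m-L_0)+O(\eta)=O(1),\qquad\text{and hence}\qquad z\,|z-r|=O(\eta).
\end{equation}

\paragraph{Step 3: Laplace approximation.}
Put $H=-\ell''(\hat\lambda)=N(1+O(\eta))$ and $y(m)=\bar x+\frac23\kappa-n(m-L_0)$.

\begin{lemma}
\label{lem:laplace}
For $m\in\mathcal M$ and all $i,j$,
\[
H\Delta_i=x_i-y(m)+O(\eta),\qquad H(\Delta_i-\Delta_j)=(x_i-x_j)(1+O(\eta)).
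\]
\end{lemma}

\begin{proof}
Let $\omega=1-\beta$ for $\lambda<0$ and $\omega=-\beta$ for $\lambda>0$. For $i\ne j$, let $f_{ij}$ be $f$ without its $i$th and $j$th factors. Then
\[
\Delta_i=\int\omega f_i\,d\lambda,\qquad\Delta_i-\Delta_j=(x_i-x_j)\int|\lambda\omega|f_{ij}\,d\lambda ,
\]
where the range of integration contains $[-1,1]$.

The functions $f_i$ and $f_{ij}$ are log-concave on this range and equal $1$ at $0$. At $\pm\frac12$ they are at most $4f(\pm\frac12)\le e^{-cN}$, because $\ell'(0)\le2\eta N$ and $-\ell''\asymp N$. So they are at most $e^{-2cN|\lambda|}$ for $|\lambda|\ge\frac12$, and that region contributes $O(e^{-cN})$ to each integral. Such terms are $O(\eta)$ even after multiplication by a fixed power of $N$.

For $|\lambda|\le\frac12$, we have $f_i=f\cdot(1-\lambda c_i+O(\lambda^2))$ and $f_{ij}=f\cdot(1+O(|\lambda|))$. Also $c_i=x_i-\bar x+O(\eta)$. It therefore suffices to prove the following, with integrals over $[-\frac12,\frac12]$:
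\begin{equation}
\label{eq:three}
H\!\int\omega f=n(m-L_0)-\tfrac23\kappa+O(\eta),\qquad H\!\int|\lambda\omega|f=1+O(\eta),\qquad H\!\int\lambda^2|\omega|f=O(\eta).
\end{equation}

Introduce the variables $u=\sqrt H(\lambda-\hat\lambda)$ and $\zeta=\mathrm{sgn}(u)\sqrt{2(\ell(\hat\lambda)-\ell(\lambda))}$. Then $f=\phi(\zeta)/\phi(r)$, and $\lambda=0$ corresponds to $\zeta=-r$. Let
\[
\gamma=\frac{\ell'''(\hat\lambda)}{3H^{3/2}}=\frac{\frac23\kappa+O(\eta)}{\sqrt N}.
\]
Taylor's theorem for $\ell$ and $\ell'$, with \eqref{eq:derivs}, gives
\[
\frac{\zeta^2}{u^2}=1-\gamma u+O(u^2/N),\qquad\frac\zeta u\,\frac{d\zeta}{du}=1-\tfrac32\gamma u+O(u^2/N).
\]
Both left sides are $\asymp1$ because $-\ell''\asymp N$, and $|u|=O(\sqrt N)$. Hence
\begin{equation}
\label{eq:jac}
\frac{du}{d\zeta}=1+\gamma\zeta+O(\zeta^2/N),\qquad\sqrt H\,\lambda=(\zeta+r)\Big(1+O\Big(\frac{|\zeta|+z}{\sqrt N}\Big)\Big),
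\end{equation}
where the second formula comes from integrating the first from $-r$. The variable $\zeta$ covers at least $[-c\sqrt N,c\sqrt N]$, and $r^2\le4\eta^2N$. So the Gaussian integrals below may be extended to $\mathbb R$ at a cost of $O(e^{-cN})$.

Let $\nu(d\zeta)=\omega\,\phi(\zeta)\,d\zeta/\phi(r)$, a signed measure on $\mathbb R$. By \eqref{eq:r},
\begin{equation}
\label{eq:nu}
\int d\nu=\frac{\Phi(z)-\Phi(r)}{\phi(r)}=(z-r)(1+O(\eta)),\qquad\int\zeta\,d\nu=-1 .
\end{equation}
For $\zeta<-r$, the density of $|\nu|$ is at most $e^{-r|\zeta+r|}$. For $\zeta>-r$, it is $\beta\phi(\zeta)/\phi(r)=O(\phi(\zeta)/z)$, since $\beta\le\phi(z)/z$. As $r\asymp z\ge1$, we get for $p,q\in\{0,1,2\}$
\begin{equation}
\label{eq:mom}
\int|\zeta+r|^p\,(|\zeta|+z)^q\,d|\nu|=O(z^{p+q-1}).
\end{equation}
Combining \eqref{eq:jac}--\eqref{eq:mom} gives
\begin{align*}
\sqrt H\int\omega f&=(z-r)(1+O(\eta))-\gamma+O(z/N),\\
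H\int|\lambda\omega|f&=-\int(\zeta+r)\,d\nu+O(z/\sqrt N)=1+O(z|z-r|)+O(\eta),\\
H^{3/2}\int\lambda^2|\omega|f&=O(z).
\end{align*}
By \eqref{eq:r}, these are the three estimates in \eqref{eq:three}.
\end{proof}

For $m\in\mathcal M$, let $\Delta(\cdot)$ be the piecewise linear function through the points $(x_i,H\Delta_i)$, extended with slope $1$ outside $[x_{\min},x_{\max}]$. By Lemma~\ref{lem:laplace}, all its slopes are $1+O(\eta)$, and its unique zero is
\begin{equation}
\label{eq:ystar}
y_*=y(m)+O(\eta).
\end{equation}

\paragraph{Step 4: The profile of $D$.}
Define
\[
g(y)=\frac1N\sum_i(x_i-\bar x)\one\{x_i>y\}=\frac1N\sum_i(\bar x-x_i)\one\{x_i\le y\}.
\]
This is the density of the zero-bias transform \cite{GR} of the centered sample, translated back by $\bar x$. It is positive on $(x_{\min},x_{\max})$ and vanishes outside $[x_{\min},x_{\max}]$. It is nondecreasing to the left of $\bar x$ and nonincreasing to the right. Let $G$ be its distribution function.

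\begin{lemma}
\label{lem:profile}
There is an absolute constant $K_1$ such that, for $m\in\mathcal M$, the inequality $y_*\ge G^{-1}(V)+K_1\eta$ implies $D(m)\ge V$.
\end{lemma}

\begin{proof}
We first show that for $y\in[0,1]$,
\begin{equation}
\label{eq:zb}
\frac1n\sum_i(x_i-y)_-\le3G(y),\qquad\frac1n\sum_i(x_i-y)_+\le3(1-G(y)).
\end{equation}
Let $F$ be the empirical distribution function, so that the first left side is $\int_0^yF$. For $x_{\min}\le y\le\bar x$, the average of $\bar x-x_i$ over $\{i:x_i\le y\}$ is at least its average over $\{i:x_i\le\bar x\}$. The latter is at least $\frac1{2n}\sum_i|x_i-\bar x|\ge v/2$. Hence $F\le2g$ on $[0,\bar x]$, and $\int_0^yF\le2G(y)$ there. For $y>\bar x$, concavity of $G$ on $[\bar x,1]$ gives $G(y)\ge y-\bar x$, so $\int_0^yF\le2G(\bar x)+y-\bar x\le3G(y)$. The second inequality in \eqref{eq:zb} follows by reflection.

If $y_*\ge x_{\max}$, then all $\Delta_i\le0$ and $D(m)=1$. Otherwise $y_*\in(x_{\min},x_{\max})$, and
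\[
\sum_i(x_i-\bar x)\Delta(x_i)_+=N\int_{y_*}^\infty\Delta'g,\qquad-\sum_i(x_i-\bar x)\Delta(x_i)_-=N\int_{-\infty}^{y_*}\Delta'g .
\]
In \eqref{eq:D}, write $c_i=(x_i-\bar x)+\delta$. Since $n\delta\le2\eta N$, \eqref{eq:zb} shows that $\delta\sum_i\Delta(x_i)_+=O(\eta N)(1-G(y_*))$ and $\delta\sum_i\Delta(x_i)_-=O(\eta N)\,G(y_*)$. Both $\Delta'$ and $N/H$ are $1+O(\eta)$. So, for an absolute constant $C$,
\[
1-D(m)\le(1+C\eta)(1-G(y_*)),\qquad D(m)\ge(1-C\eta)\,G(y_*).
\]
If $D(m)<V$, these inequalities give
\[
\frac{G(y_*)}{1-G(y_*)}<\frac{1+C\eta}{1-C\eta}\cdot\frac V{1-V}.
\]
On the other hand, $g$ is a unimodal density on $[0,1]$, so $g\ge\min\{G,1-G\}\ge G(1-G)$. Thus $\log(G/(1-G))$ has slope at least $1$ on $(x_{\min},x_{\max})$, and the left side is at least $e^{K_1\eta}V/(1-V)$. With $K_1=3C$ and $\eta_0$ small, this is a contradiction.
\end{proof}

\paragraph{Step 5: Conclusion.}
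Let $\tau$ be as in \eqref{eq:tau}. Then $|\tau|\le5/3$ and $y(m)-G^{-1}(V)=\tau-n(m-L_0)$. By \eqref{eq:ystar} and Lemma~\ref{lem:profile}, there is an absolute constant $K_2$ such that $D(m)\ge V$ whenever
\[
L_0-3/n\le m\le L_0+(\tau-K_2\eta)/n .
\]
At $m=L_0-3/n$ we have $y(m)\ge7/3$, so all $\Delta_i\le0$ by Lemma~\ref{lem:laplace}. Each $\Delta_i$ is increasing in $m$, so $D=1$ for all smaller $m$. Therefore $L_n\ge L_0+(\tau-K_2\eta)/n$.

Replacing $x_i$ by $1-x_i$ and $V$ by $1-V$ changes $\bar x$, $\kappa$ and $G^{-1}(V)$ into $1-\bar x$, $-\kappa$ and $1-G^{-1}(V)$. So it changes $\tau$ into $-\tau$. The same argument then gives $U_n\le U(\Ph,z^2/2n)+(\tau+K_2\eta)/n$. This proves part (b).

Finally, \eqref{eq:quad} gives $n|C_n|\le(4Nz^2+\frac9{16}z^4)^{1/2}+2K_2\eta$. The square root is $O(z\sqrt N)$, and $\eta z\sqrt N=z^2$. Squaring yields $n^2|C_n|^2\le4Nz^2+\frac9{16}z^4+O(z^2)$, which completes the proof of part (a). \hfill\qedsymbol

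\medskip
The deterministic test of \cite{ZD} rejects when all $\Delta_i\le0$. Step 1 applies to it unchanged. By Lemma~\ref{lem:laplace}, Step 5 applies with $G^{-1}(V)$ replaced by $x_{\max}$ at the lower end and by $x_{\min}$ at the upper end. This gives the bound stated in Section~\ref{sec:discussion}.

\section{Proof of the lower bounds (Proposition~\ref{prop:lower})}
\label{app:lower}

We start with an expansion of a kind that is standard for empirical likelihood.

\begin{lemma}
\label{lem:expand}
Fix $P$ with variance $v>0$, and let $q=\E(X-\mu)^4/v$. As $a\to0$, the endpoints of $I(P,a)$ are
\[
\mu+v\Big[s+\frac\kappa3s^2+\Big(\frac q4-\frac v2-\frac{2\kappa^2}9\Big)s^3\Big]+O(s^4),\qquad s=\pm\sqrt{2a/v}.
\]
Consequently, $w(P,a)^2=8va+(8q-16v-\frac{64}9\kappa^2)a^2+o(a^2)$.
\end{lemma}

\begin{proof}
Let $\xi=X-\mu$. For small $\theta\ne0$, define $Q$ by $dQ/dP=1/(Z(1-\theta\xi))$, where $Z=\E(1-\theta\xi)^{-1}$. Then
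\begin{align*}
a:=\KL(P,Q)&=\log Z+\E\log(1-\theta\xi)=v\big[\tfrac12\theta^2+\tfrac23\kappa\theta^3+(\tfrac34q-\tfrac12v)\theta^4\big]+O(\theta^5),\\
\mu_Q-\mu&=(1-1/Z)/\theta=v\big[\theta+\kappa\theta^2+(q-v)\theta^3\big]+O(\theta^4).
\end{align*}
The point $\mu_Q$ lies in $I(P,a)$ and equals $b_0(1/\theta)$, so by \eqref{eq:gm} it is an endpoint. Inverting the first series gives $\theta=s-\frac23\kappa s^2+(\frac{10}9\kappa^2-\frac34q+\frac12v)s^3+O(s^4)$. Substituting this into the second series proves the lemma.
\end{proof}

\paragraph{Part (a).}
Fix $a>0$ and a distribution $P$ with variance $v>0$ and at most three atoms, all of rational mass. Consider those $n$ for which $P$ is the empirical distribution of some sample $x$, and set $\alpha=e^{-na}/(3(n+1)^3)$. Then $\Lambda(\alpha)/n\to a$.

Run the method on a uniformly random permutation of $x$. This is the conditional law of an i.i.d.\ sample from $Q$, given that it is a permutation of $x$. If $\KL(P,Q)\le a$, coverage under $Q$ and Fact~\ref{fact:types} therefore give
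\begin{equation}
\label{eq:third}
\Pb(\mu_Q\notin C_n)\le\alpha(n+1)^3e^{na}=1/3 .
\end{equation}
So, with probability at least $1/3$, the set $C_n$ contains both endpoints of $I(P,a)$. Letting $n\to\infty$, we obtain $w(P,a)^2\le c_1va+c_2a^2$ for all $a>0$. By Lemma~\ref{lem:expand}, $c_1\ge8$, and $c_1=8$ forces $c_2\ge8q-16v-\frac{64}9\kappa^2$.

For small rational $t>0$, let $P$ put mass $9t^2/7$ at $1$ and split the rest equally between $0$ and $2t$. As $t\to0$, we have $v\sim16t^2/7$, while the third and fourth central moments are both asymptotic to $9t^2/7$. Hence $\kappa,q\to9/16$, and $c_2\ge\frac92-\frac94=\frac94$.

\paragraph{Part (b).}
Let $P$ put mass $1/3$ at $1$ and mass $2/3$ at $1/4$, so that $\mu=1/2$, $v=1/8$ and $\kappa=1/4$. With $x$ and $\alpha$ as above, the samples $x$ and $1-x$ have the same mean and variance. So $C_n$ has the same law for both. Applying \eqref{eq:third} to each, we see that $C_n$ contains both $U(P,a)$ and $1-U(P,a)$ with probability at least $1/3$. A quadrature bound with $c_1=8$ would therefore give $2U(P,a)-1\le\sqrt{8va+c_2a^2}$ for all $a>0$. By Lemma~\ref{lem:expand}, the left side is $\sqrt{8va}+\frac43\kappa a+O(a^{3/2})$. The right side is $\sqrt{8va}+O(a^{3/2})$, which is a contradiction for small $a$.

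\paragraph{Part (c).}
We use the double counting that underlies Crow's shortest binomial intervals \cite{Crow}. Suppose that such a method exists, and let $C_{n,j}$ be its output on a binary sample with $j$ ones. Put $s=\sqrt{np(1-p)}$ and $A_n(p)=2zs$. The assumed bound gives $|C_{n,j}|\le\sqrt K/n$ for $j\in\{0,n\}$, and otherwise
\[
|C_{n,j}|\le\frac{A_n(j/n)}n+\frac K{2nA_n(j/n)} .
\]
The second terms sum to $O(n^{-1/2})$. The first terms form a trapezoidal sum of the concave function $A_n$, so they sum to at most $\int_0^1A_n$.

Let $M_n(p)$ be the smallest size of a set of integers with $\mathrm{Bin}(n,p)$-probability at least $1-\alpha$. Coverage implies $\#\{j:p\in C_{n,j}\}\ge M_n(p)$. Integrating over $p$ gives
\begin{equation}
\label{eq:count}
\int_0^1M_n\le\sum_j|C_{n,j}|\le\int_0^1A_n+o(1).
\end{equation}

By unimodality, a smallest set can be taken to be an interval of integers $\{j_1+1,\dots,j_2\}$. Put $x_l=(j_l+\frac12-np)/s$ for $l=1,2$. Then $x_2-x_1=M_n/s$, and $\Phi(x_2)-\Phi(x_1)\le2\Phi(M_n/2s)-1$. The first part of Fact~\ref{fact:edge} gives $\Phi(M_n/2s)\ge\Phi(z)-1/s$. Hence $M_n\ge A_n-2/\phi(z)$ for all $p\in(0,1)$.

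Now fix $p$, and consider those $n$ with $M_n\le A_n$. Along them, $x_2-x_1\le2z$ and $\Phi(x_2)-\Phi(x_1)\ge1-\alpha-o(1)$, which forces $(x_1,x_2)\to(-z,z)$. The function $(1-x^2)\phi(x)$ is even, so the two skewness terms in Fact~\ref{fact:edge} cancel up to $o(1/s)$. This gives $\Phi(M_n/2s)\ge\Phi(z)-o(1/s)$. Thus $M_n(p)\ge A_n(p)-o(1)$ for every fixed $p$.

Since $M_n$ is an integer, for any $\epsilon>0$ we have $M_n\ge\lceil A_n-\epsilon\rceil$ outside a set of $p$ whose measure tends to zero. On that set, $M_n-A_n$ is bounded below. If $p$ is uniform on $(0,1)$, then $\sqrt{p(1-p)}$ has a density, so $A_n(p)$ modulo $1$ becomes uniform by the Riemann--Lebesgue lemma. Therefore $\liminf_n\int_0^1(M_n-A_n)\ge\frac12-\epsilon$, which contradicts \eqref{eq:count}. \hfill\qedsymbol

\end{document}
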